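# A Constant-Factor Approximation for K-Means with a Uniform Hard Cap on Cluster Size, for Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated learning with hierarchical aggregation groups $N$ edge nodes around $K$ leaders. Its resource budget depends on both the number of clusters and their size, so neither limit should be exceeded. We study how to form the clusters under these limits while minimizing the sum of the $p$-th powers of the node-to-leader distances. For $p=2$ this is uniform capacitated $K$-means, for which the published constant-factor algorithms in general metrics either relax a limit or take time exponential in $K$. For every fixed integer $p\ge1$, we give a randomized polynomial-time algorithm for arbitrary metrics. It uses at most $K$ leaders, respects a common size cap exactly, and with high probability is within a constant factor of the optimum. The factor and the degree of the polynomial depend only on $p$, but both are very large. No lower bound on cluster size is imposed.

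**Index Terms**—Federated Learning, Hierarchical Aggregation, Capacitated K-Means, Approximation Algorithm.

## I. INTRODUCTION

In federated learning (FL) at the network edge, traffic to the parameter server is a scarce resource. Wang et al. [1] reduce it by hierarchical aggregation: each cluster of nodes reports synchronously to a leader, and the leaders report asynchronously to the server. They choose the number $K$ of clusters from a convergence bound and charge each epoch for $\lceil N/K\rceil$ nodes. The partition itself is left to heuristics such as balanced $K$-means [2], which are assumed to find an optimal clustering.

This leaves open whether a provably good partition can be computed within those limits. The natural objective is the sum of squared distances, which measures either feature dispersion or free-space transmission energy. Three difficulties arise. 1) Where clusters are full, one surplus node can force a long chain of reassignments. 2) Where they are not, we must decide where to leave the spare capacity. 3) Squared distances violate the triangle inequality, so a chain of cheap moves cannot be replaced by one cheap move.

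Cohen-Addad and Li [3] describe the existence of a constant factor for capacitated $K$-median and $K$-means as a major open problem. We answer it for $K$-means with a uniform cap. The contributions are as follows.

1) We give a randomized polynomial-time constant-factor approximation for uniform hard capacities, for every fixed integer exponent $p$ (Theorem 1). It also covers Euclidean $K$-means in any dimension (Corollary 1).

2) We introduce a relay metric in which $p$-th powers add across densely populated places. Its solutions convert back without an extra leader. This lets us use flow arguments when $p>1$.

3) We reduce an instance, through a rounding theorem for linear transport costs, to a sparse one that local search can solve.

The result concerns approximability. We do not propose the algorithm for deployment, and we report no experiments.

## II. PRELIMINARIES

This section reviews earlier work, states the problem and the main theorem, and develops the basic tools.

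### A. Clustering with Size Limits

Table I lists the closest results for general metrics. More is known in low dimension [8], [9]. Euclidean $K$-means is APX-hard even without a cap [10], so a constant factor is the best kind of guarantee one can expect.

| Work | Exponent | Factor | Relaxed limit | Time |
|---|---|---|---|---|
| [4] | $1$ | $O(\log K)$ | None | Polynomial |
| [5]–[7] | $1$ | $O_\epsilon(1)$ | $K$ or cap, by $1+\epsilon$ | Polynomial |
| [3] | $2$ | $9+\epsilon$ | None | Exponential in $K$ |
| [8] | Fixed $p$ | $O(1+\log^p(1/\epsilon))$ | $K$, by $1+\epsilon$ | Polynomial |
| Theorem 1 | Fixed integer $p$ | $O_p(1)$ | None | Randomized polynomial |

TABLE I: Guarantees under a uniform cap.

We use prize-collecting clustering [11] as a black box and borrow several other ideas:

- buying a random sample of the demand [12];
- swap analysis [13], [14] and path decompositions of two assignments [15];
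- greedy selection of disjoint balls [16];
- passing clients along a tree [17];
- reverse greedy [18] and repeated matching [20].

Lemma 2 extends Li's reduction from hard to soft capacities [5] to $p>1$. Standard facts about flows, matchings and $T$-joins are in [19].

### B. Problem Formulation

There are $N$ nodes and a list of candidate leaders, located in a finite rational metric $(V,d)$. Given integers $K,u\le N$, we choose at most $K$ distinct candidates and assign at most $u$ nodes to each. Every node must be assigned. The cost is the sum of the $p$-th powers of the assignment distances.

**Theorem 1:** For each fixed integer $p\ge1$ there are a constant $C_p$ and a randomized polynomial-time algorithm with the following guarantee. On every feasible instance it returns a feasible solution, and with probability at least $1-2^{-N}$ its cost is at most $C_p$ times the optimum.

**Corollary 1:** Given $N$ rational feature vectors and integers $K,u\le N$ with $Ku\ge N$, one can find, in randomized polynomial time, exactly $K$ nonempty clusters of size at most $u$. With high probability their sum of squared errors is within an absolute constant factor of the best such partition.

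*Proof:* Take the nodes as candidates, and approximate their distances within a factor of two by a rational metric. Every cluster has a member whose sum of squared distances is at most twice that of the centroid. Apply Theorem 1 with $p=2$, and split clusters until there are $K$. Neither splitting nor passing to centroids raises the error. ∎

The choice $u=\lceil N/K\rceil$ gives the size limit used in the resource constraint of [1]. If $K$ divides $N$, these clusters have equal size.

### C. Transport Tools

Give each node mass $1/u$, and let $y_v$ be the mass at $v$. Each leader then has capacity one. Until the final step, leaders may be placed anywhere and with multiplicity, so a solution is an integer vector $z\ge0$.

We write $\Sigma\alpha$ for the sum of the entries of $\alpha$, $|\alpha|$ for its $\ell_1$ norm, and $|\alpha|(U)$ for that norm on $U$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $p$. Balls are closed.

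For $\alpha,\beta\ge0$, a *plan* sends all of the supply $\alpha$ into the capacities $\beta$. Let $W_d(\alpha,\beta)$ be the least cost $\sum\pi_{ab}d(a,b)^p$ of a plan $\pi$. For a flow $f$, let $\partial f$ be its net outflow. We use four known facts.

**Moving.** Relocating supply or used capacity at cost $X$ raises $W_d^{1/p}$ by at most $X^{1/p}$. This is Minkowski's inequality.

**Exchange.** Given two plans for one supply, split the supply into pieces with an old and a new destination. These moves form a flow on the destinations. Decompose it into cycles and source-to-sink paths. Performing any subset of them keeps every load between its old and new values.

**Flow rounding.** Suppose $\partial f=\zeta-t$ with $t$ integer. One can round each edge value up or down to get an integer flow $\tilde f$ of no greater cost, such that $t'=t+\partial\tilde f$ rounds each entry of $\zeta$ up or down and $|t'|\le|\zeta|+2$. This is flow integrality after adding a source for $\zeta^+$ and a sink for $\zeta^-$.

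**Prize-collecting clustering** [11, Sec. 3]. Given nonnegative edge lengths and vertex budgets, one can find in polynomial time a forest $Z$ of length at most twice the total budget, with the following property. For every subgraph $G'$ there is a set of *exceptional* vertices of total budget at most the length of $G'$. Any two other vertices that are connected in $G'$ are connected in $Z$.

The next three lemmas hold in any metric.

**Lemma 1:** If $\Sigma\alpha=\Sigma\beta$ and $0\le\kappa\le4\alpha$, then $W(\alpha,\beta)\lesssim W(\alpha+\kappa,\beta+\kappa)$. By symmetry, this also holds if $0\le\kappa\le4\beta$.

*Proof:* Let $\pi$ be optimal on the right. Start particles with measure $\alpha$. A particle steps from $a$ to $b$ with probability $\pi_{ab}/(\alpha+\kappa)_a$, and then stops with probability $\beta_b/(\beta+\kappa)_b$.

Let $m_j$ be the measure of particles beginning step $j$. Induction gives $m_j\le(4/5)^{j-1}(\alpha+\kappa)$ and $\sum_{i\le j}m_i\le\alpha+\kappa$. Hence all particles stop, and they end with measure $\beta$. Step $j$ costs at most $(4/5)^{j-1}$ times the cost of $\pi$. Sum over $j$ by Minkowski's inequality. ∎

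**Lemma 2:** Given solutions $z,z'$ of costs $A,A'$, one can find an integer vector $0\le z''\le z$ with $\Sigma z''\le\Sigma z'$ and cost $O(A+A')$.

*Proof:* Move the mass to its leaders in $z$, which we call sites. Each site holds at most one unit. Take a basic optimal plan from the sites to $z'$; it costs $O(A+A')$. Each component of its support has at most one leader that is not full.

The plan is a fractional matching covering the full leaders. So they can be matched, within its support and at no greater cost, to a set $S$ of distinct sites. Move them there.

Consider a remaining leader $r$ with load $\ell>0$, and view the plan in its component as a flow. Sites in $S$ receive one unit and send at most one. Thus the load of $r$ arrives along simple paths that start outside $S$ and have their interior in $S$. Choose the path with the least sum of $p$-th powers, open its first site instead of $r$, and send $\ell$ backward along it. The hop costs total at most the cost of the component.

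Let $\alpha$ be the site masses and $\beta$ the resulting loads. Let $\kappa$ put mass $\ell$ on each interior site of each chosen path. Moving gives $W(\alpha+\kappa,\beta+\kappa)\lesssim A+A'$. Since $\kappa\le\beta$, Lemma 1 applies. Finally, move the mass back from the sites. ∎

**Lemma 3:** Let $z$ have $K+j$ leaders and cost $A$. Suppose some solution with at most $K-\Delta$ leaders, where $\Delta\ge1$, has cost $A^\circ$. Closing the cheapest leader $j$ times gives cost at most
$$(1+j/\Delta)^C\,(A+CjA^\circ/\Delta),\qquad C=O(1).$$

*Proof:* Suppose $K+i$ leaders remain, at cost $a$. By Lemma 2, some $i+\Delta$ of them can be closed together at cost at most $C(a+A^\circ)$. In the exchange between the two plans, every path and cycle has nonnegative cost change, because the current plan is optimal. The paths starting at one omitted leader close that leader. So the cheapest closing multiplies $a+A^\circ$ by at most $1+C/(i+\Delta)$.

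The product of these factors is at most $(1+j/\Delta)^C$. Subtracting $A^\circ$ gives the claim. ∎

### D. The Relay Metric

Let $\rho(v)$ be the least radius at which the ball about $v$ has mass at least $1/4$. Scan $V$ by increasing $\rho$, and make $v$ a *hub* if every earlier hub is farther than $2\rho(v)$. Let $H$ be the set of hubs and $\bar v$ a nearest hub to $v$. Then $d(v,H)\le2\rho(v)$, and distinct hubs satisfy $d(h,h')>2\max\{\rho(h),\rho(h')\}$.

Let $D(a,b)^p$ be the least sum of $d^p$ along a path from $a$ to $b$ whose interior vertices are hubs. Then $D$ is a metric: join two paths, merge the two hops at the junction, and apply Minkowski's inequality. It has three properties.

- **(H1)** $D\le d$ and $D(v,H)=d(v,H)$. If $D(a,b)<d(a,b)$, then $D(a,b)\ge\max\{d(a,H),d(b,H)\}$.
- **(H2)** $D(a,b)^p\le D(a,h)^p+D(h,b)^p$ for every hub $h$.
- **(H3)** If the $D$-ball of radius $\varrho$ about $v$ has mass at least $1/4$, then $d(v,H)\le2\varrho$.

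For (H3), note that a $D$-ball containing no hub is a $d$-ball.

The *relay network* is the complete graph on $H$ with each other point $v$ attached as a leaf to $\bar v$. Its edges have length $d^p$. Let $c$ be its shortest-path metric, so that $c=D^p$ on hubs. For a zero-sum vector $\zeta$, let $\|\zeta\|$ be the least linear cost of a flow with $\partial f=\zeta$.

**Lemma 4:** From an integer vector $z\ge0$ one can find an integer vector $z'\ge0$ with $\Sigma z'=\Sigma z$ and $W_d(y,z')\lesssim W_D(y,z)$.

*Proof:* Let $A=W_D(y,z)$. Fill every leader with dummy mass at its own location. For each assignment with $D=d$, move the mass to its leader, and call the result $y'$. The other assignments have $c\lesssim D^p$ by (H1), so $\|y'-z\|\lesssim A$.

Apply flow rounding to an optimal flow supported on a forest. This gives $z'\ge0$ and a flow for $y'-z'$ on that forest, of cost $O(A)$, with all edge values below one.

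Root each nontrivial tree at a hub and decompose the flow into paths. Cut each path at every interior hub whose parent edge it uses. The pieces have at most two edges. If $\kappa_h$ is the amount cut at $h$, then $W_d(y'+\kappa,z'+\kappa)\lesssim A$.

The amount $\kappa_h<1$ is at most the flow on the parent edge, whose length is at least $\rho(h)^p$. So at total cost $O(A)$ we can spread each $\kappa_h$, in proportion to $y$, over the $d$-ball of radius $\rho(h)$ about $h$. These balls are disjoint, so the spread measure is at most $4y$. Undo the first move, apply Lemma 1, and delete the dummy mass. ∎

We now allow negative entries at hubs. A vector $\mu$ is *admissible* if $0\le\mu\le y$ off $H$. A *signed solution* is an integer vector that is nonnegative off $H$. Define
$$\Phi(\mu,z)=W_D(\mu+\kappa,z+\kappa),$$
where $\kappa\ge0$ is supported on $H$ and makes both arguments nonnegative. By (H2), a hub may serve its own supply first, so the choice of $\kappa$ does not matter. Thus $\Phi(\mu+t,z+t)=\Phi(\mu,z)$ for every integer vector $t$ on $H$.

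**Lemma 5:** (a) From a signed solution $z$ one can find an integer vector $z'\ge0$ with $\Sigma z'=\Sigma z$ and $W_D(y,z')\le2^p\Phi(y,z)$.

(b) If $\mu,\mu'$ are admissible and have equal sums, then $\Phi(\mu',z)\lesssim\Phi(\mu,z)+\|\mu-\mu'\|$.

*Proof:* (a) A plan from $y+z^-$ into $z^+$ fractionally matches all negative units to positive units. Take an integer matching of no greater cost, move each matched positive unit onto its partner, and cancel the pair.

(b) When $\kappa$ is large, every edge of a network flow is a direct move. So $W_D(\mu'+\kappa,\mu+\kappa)\le\|\mu-\mu'\|$, and moving applies. ∎

## III. ROUNDING LOADS TO WHOLE CLUSTERS

In this section $c$ is any finite rational pseudometric, with points at distance zero merged, and $\|\cdot\|$ is its flow norm. For any rational vector $y$ with integer sum, let $\mathrm{opt}(y)$ be the least $\|y-z\|$ over integer vectors $z$ with the same sum.

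**Theorem 2:** There are an absolute constant $C_0$ and a randomized polynomial-time algorithm that finds such a $z$ with $\|y-z\|\le C_0\,\mathrm{opt}(y)$, except with exponentially small probability.

We first obtain a factor $o(q)$ for loads with denominator $q=4^k$. We then show how a solution of cost $A$ lets us pass to denominator $q$ at cost $O(A/q)+O_q(\mathrm{opt})$.

### A. Loads with a Small Denominator

**Lemma 6:** If $4^ky$ is an integer vector, one can find $z$ with $\|y-z\|\le(3^k-1)\,\mathrm{opt}(y)$.

*Proof:* First consider an integer vector $\zeta$ whose sum is divisible by four. Let $f$ be a cheapest integer flow with $\partial f\equiv\zeta\pmod4$. We find such a flow of cost at most $2c(f)$.

Let $J$ be a cheapest perfect matching of the vertices where $\zeta$ is odd, oriented as a unit flow $j$. The odd edges of $f$ join the same vertices, so $c(J)\le c(f)$. Let $T$ be the set where $(\zeta-\partial j)/2$ is odd. Let $J'$ be a cheapest $T$-join when the edges of $J$ are free. Add two units on $J'$ and reduce edge values modulo four. The resulting flow is feasible and costs $c(J)+2c(J'\setminus J)$.

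The odd edges of $f-j$ form an Eulerian subgraph, so they carry a $\pm1$ circulation $\chi$. For either sign, the odd edges of $(f-j\pm\chi)/2$ form a $T$-join. Off $J$ we have $|f+\chi|+|f-\chi|=2|f|$ on each edge. Hence $2c(J'\setminus J)\le c(f)$.

After scaling, this step divides the denominator of $y$ by four at cost at most $2\,\mathrm{opt}(y)$. It therefore at most triples the optimum. Summing over $k$ steps gives the claim. ∎

### B. A Random Backbone

Let $\|\cdot\|_{/F}$ be the norm obtained by giving the edges of $F$ length zero. Fix
$$\varepsilon=10^{-5},\quad\gamma=1/40,\quad\beta=10^{-11},\quad M=10^{17},\quad\Theta=10^{12}.$$

**Lemma 7:** Given a zero-sum vector $\zeta$, one can sample in polynomial time an edge set $F$ with $\mathbb E\,c(F)\le C_1\|\zeta\|$, where $C_1$ is absolute. If $\|\zeta-w\|\le\varepsilon\|\zeta\|$ for some zero-sum integer vector $w$, then $\mathbb E\|\zeta\|_{/F}\le\|\zeta\|/2$.

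*Proof:* Scale so that $\|\zeta\|=1$. Take an optimal flow $g$ and a 1-Lipschitz dual potential $\phi$ that rises by $c_e$ along every arc $e$ of $g$. The *range* of $e$ is the half-open interval of levels that it crosses.

*Step 1: Construction.* A *chain* $E$ is a sequence of arcs of $g$ with disjoint, increasing ranges. Let $\operatorname{len}(E)$ be their total length. Let $\operatorname{gap}(E)$ be the sum of the distances from each head to the next tail. The *score* of $E$ is $\operatorname{len}(E)-\operatorname{gap}(E)/10$.

Repeatedly find a chain of maximum score among the arcs with flow left, and subtract the largest possible weight $\omega_E$ from its arcs. Each step is a longest-path computation in an acyclic graph, and it exhausts an arc. At the end,
$$\sum_{E\ni e}\omega_E=g_e,\qquad\sum_E\omega_E\operatorname{len}(E)=1.$$

Let $s_e$ be the score of the chain that exhausts $e$. The extracted scores are positive and nonincreasing. Hence:

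- (i) Every extracted chain containing $e$ has $\operatorname{len}(E)\ge s_e$.
- (ii) Every chain has score at most $s_e$, where $e$ is its first exhausted arc.

Split each extracted chain into copies of weight $1/M$ and at most one lighter copy. From now on, "chain" means a copy. Select each chain independently with probability $M\omega_E$. Copies selected with certainty are stored by their number.

Let $F_0$ contain the arcs and gaps of the selected chains, so that $\mathbb E\,c(F_0)\le11M$. For each selected chain, add budget $\Theta\operatorname{len}(E)$ at its first vertex. Let $Z$ be the prize-collecting forest, and put $F=F_0\cup Z$. Then $C_1=(11+2\Theta)M$ suffices. The remaining steps are analysis only.

*Step 2: Strands.* Route $w$ optimally by unit pairs $(a_i,b_i)$ from $w^+$ to $w^-$. Their total length is at most 2. Run prize-collecting clustering with budgets $c(a_i,b_i)/\varepsilon$ at the points $a_i$, and add the pairs as edges. This gives a graph $T$ with $c(T)\le6/\varepsilon$.

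Add to $g$ an optimal flow for $w-\zeta$. Decompose the sum into paths from the $a_i$ to the $b_j$, discarding cycles. The path weights form a doubly stochastic matrix. By Birkhoff's theorem, there are a random permutation $\pi$ and random paths from $a_i$ to $b_{\pi(i)}$ whose expected use of each arc is at most its flow.

These paths and the pairs form a graph of expected length at most 4. Its exceptional indices therefore have expected total pair length at most $4\varepsilon$.

Start at a nonexceptional $a_i$ and follow its path. On reaching $b_j$ with $j$ exceptional, jump to $a_j$ and continue; otherwise stop. Averaging over the randomness gives walks $P$, called *strands*, with weights $h_P$. They have four properties:

- They use each arc $e$ of $g$ with total weight at most $g_e$.
- Their other steps, called *jumps*, have weighted length at most $5\varepsilon$.
- The two ends of each strand lie in one component of $T$.
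- They route $\zeta$ up to an error of norm at most $5\varepsilon$.

Let $\ell_P$ be the distance between the ends of $P$, so that $\sum h_P\ell_P\le2$. Ignore strands with $\ell_P=0$. Let $r_P$ be the power of two in $(\gamma\ell_P/2,\gamma\ell_P]$. Call $P$ *clean* if its jumps total at most $r_P/8$. The unclean strands contribute at most $80\varepsilon/\gamma$ to $\sum h_P\ell_P$.

*Step 3: Long chains pass near each end.* Let $P$ be clean, with start $a$, and put $r=r_P$. For each level in $[\phi(a),\phi(a)+r)$, consider the first step of $P$ that ends above it. The walk before this step has length at most $5r/4$. Call the level *good* if the step is an arc $e$ of $g$ with $s_e\ge r/16$.

Levels whose step is a jump have measure at most $r/8$. Let $X$ be the set of levels whose step is an arc with $s_e<r/16$. The ranges of these arcs cover $X$, and their upper ends increase along $P$. Take a minimal subcover, and then the longer of its two alternating subfamilies. If $X$ is nonempty, this is a chain of score at least $|X|/2-r/8$. By (ii), $|X|<3r/8$.

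Thus the good levels have measure at least $r/2$, and we keep exactly that much. Reversing $P$ and negating $\phi$ gives the same conclusion at the other end.

A *token* consists of an end of a clean strand $P$, a kept level $\theta$, and a chain $E$ containing that level's arc $e$. Give it mass $h_P(\omega_E/g_e)\,d\theta$. Each end has token mass $h_Pr_P/2$, and the total is at most one. A token's chain passes within $5r_P/4$ of its end. By (i), it has $\operatorname{len}(E)\ge r_P/16$.

The ranges in a chain are disjoint. So the tokens naming $E$ have density at most $2\omega_E$ per unit of level, and total mass at most $2\omega_E\operatorname{len}(E)$.

*Step 4: Groups and contacts.* Lay a tour of each component of $T$ along a separate interval whose length is a power of two, and give each vertex one position. These intervals have total length at most $4c(T)\le24/\varepsilon$. The *home* of an end of $P$, and of its tokens, is the dyadic interval of length $r_P$ containing that end.

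Process the dyadic intervals from small to large. At $J$, while the ungrouped tokens with homes inside $J$ have mass at least $\beta|J|$, form a *group at $J$* of exactly that mass. Tokens with homes inside $J$ have levels in an interval of length $3|J|$. Those naming a given $E$ therefore have mass at most $6\omega_E|J|$.

Consider a selected chain $E$, a group $G$ and a home $I$, and let $m$ be the mass of the tokens with these three labels. Independently, with probability $m/(6\omega_E|I|)$, create a *contact* of size $|I|$. It is an edge of length at most $5|I|/4$ from the end of one such token to $E$.

Let $Y_G$ be the total contact size of a group at $J$. Its mean is $M\beta|J|/6$. Conditional on its selection, a chain contributes a variable with some mean $m'\le|J|$ and second moment at most $2|J|m'$. Different chains are independent, so Chebyshev's inequality gives
$$\Pr\big[Y_G<M\beta|J|/12\big]\le\frac{48}{M\beta}.\tag{1}$$

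Let $Y_E$ be the total contact size of a selected chain. Its conditional mean is at most $\operatorname{len}(E)/3$, and each term is at most $16\operatorname{len}(E)$. Its conditional second moment is thus at most $6\operatorname{len}(E)^2$. Hence $\mathbb E\sum Y_E^2/\operatorname{len}(E)\le6M$.

Apply the guarantee of $Z$ to the union of $T$, $F_0$ and the contacts, whose expected length is at most $13M$. Call a selected chain exceptional if its first vertex is. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{E\text{ exceptional}}Y_E\le\sqrt{6M\cdot13M/\Theta}\le9M/\sqrt\Theta.\tag{2}$$

*Step 5: Most strands become short.* Call a dyadic interval *served* if it contains the home of a contact of a nonexceptional chain. Consider a maximal unserved interval $J$. Except for mass $\beta|J|$, the tokens with homes inside $J$ belong to groups at intervals inside $J$. All contacts of these groups belong to exceptional chains.

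Each such group either falls under the event in (1) or has mass at most $12Y_G/M$. By (1) and (2), the expected mass of tokens with unserved homes is at most
$$\frac{24\beta}{\varepsilon}+\frac{48}{M\beta}+\frac{108}{\sqrt\Theta}<2\cdot10^{-4}.$$
A clean strand with an unserved home accounts for at least $\gamma h_P\ell_P/4$ of this mass.

If both homes of $P$ are served, each end is within $9r_P/4$ of a nonexceptional chain. These two chains are connected through contacts and $T$, so they are connected in $F$. The ends of $P$ are then within $9\gamma\ell_P/2$ once $F$ is contracted. Therefore
$$\mathbb E\|\zeta\|_{/F}\le5\varepsilon+\frac{80\varepsilon}{\gamma}+\frac4\gamma\cdot2\cdot10^{-4}+9\gamma<\frac12.\qquad∎$$

### C. Proof of Theorem 2

Let $z$ be any integer vector with the right sum. Put $\zeta=y-z$, $A=\|\zeta\|$ and $q=4^k$. Apply Lemma 7 a total of $2k$ times, contracting the purchased edges each time.

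Contraction does not increase the optimum. So each application takes a norm $a$ to an expected norm of at most $a/2+\mathrm{opt}/\varepsilon$. The union $F$ of the purchases satisfies
$$\mathbb E\|\zeta\|_{/F}\le A/q+O(\mathrm{opt}),\qquad\mathbb E\,c(F)\le2C_1A+O(k\,\mathrm{opt}).$$

Take a flow attaining $\|\zeta\|_{/F}$, and round its part on $F$ to multiples of $1/q$. Add the net outflow of this rounded part to $z$. The result $y'$ has denominator $q$, and $\|y-y'\|\le\|\zeta\|_{/F}+c(F)/q$. Applying Lemma 6 to $y'$ gives $z'$ with
$$\mathbb E\|y-z'\|\le3^k\big(\mathbb E\|y-y'\|+\mathrm{opt}\big)\le(3/4)^k(1+2C_1)A+O_k(\mathrm{opt}).$$

Fix $k$ so that the coefficient of $A$ is at most $1/2$. Iterate polynomially many times, always keeping the better vector. A positive optimum is at least exponentially small in the input length, so the expected cost becomes $O(\mathrm{opt})$. A zero optimum means that $y$ is already integer. Markov's inequality and independent repetition finish the proof. ∎

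## IV. CLUSTER-FORMATION ALGORITHM

We return to the relay network. Let $\Psi_k$ be the least $W_D(y,z)$ with at most $k$ leaders, or $\infty$ if no such solution exists. Suppose we hold a solution with at most $K$ leaders and cost $A>0$. Put $B=2^{-L}A$, where the constant $L$ is chosen at the end and is never hidden in $O(\cdot)$.

Assuming $\Psi_K\le B$, we show how to halve the cost. Throughout, we assume that the calls to Theorem 2 succeed.

### A. The Price of a Leader

Define
$$\lambda^*=\min_{1\le\Delta\le K}\frac{\Psi_{K-\Delta}+B}{\Delta}\ \ge\ \frac BK.\tag{3}$$
Fix $0<\lambda\le\lambda^*$, and put $\Lambda=R^p=\lambda/(2\cdot14^p)$.

A point is *near* if $d(v,H)\le R$. Let $y^0$ be the restriction of $y$ to the near points. For a set $Q$ of hubs, let $\mathcal N(Q,\xi)$ consist of the hubs within $c$-distance $\xi$ of $Q$, together with their near leaves. A vector $\mu$ is *$b$-thin* if $|\mu|(\mathcal N(h,\Lambda))\le b$ for every hub $h$.

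We also allow mass of either sign to be *dumped* at hubs, at price $\Lambda$ per unit:
$$\|\zeta\|_\Lambda=\min\{\|\zeta-\nu\|+\Lambda|\nu|:\ \nu\text{ supported on }H,\ \Sigma\nu=\Sigma\zeta\}.$$

**Lemma 8:** From a solution with at most $K$ leaders and cost $A'$, one can find an integer vector $t$ on $H$, a vector $\tau\ge0$ on $H$, and an admissible $\sigma\ge0$ on the near points, such that
$$\|y^0-t-\sigma+\tau\|_\Lambda\lesssim A'+B.$$
Moreover, every set $U=\mathcal N(h,5\Lambda)$ satisfies
$$\max\{\sigma(U),\tau(U)\}\le\tfrac12\qquad\text{or}\qquad\sigma(U)=0,\ \tau(U)\le1.\tag{4}$$

*Proof:* While some hub has a unit of unused capacity within $D$-distance $7R$, add a unit of supply at that hub and assign it to this capacity. After $\Delta\ge1$ additions, (3) and Lemma 5(a) give
$$\lambda\Delta-B\le\Psi_{K-\Delta}\le2^p\big(A'+\Delta(7R)^p\big)=2^pA'+\lambda\Delta/2.$$
So the final plan costs $O(A'+B)$.

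Call a leader *heavy* if its load exceeds $1/2$, and *light* otherwise. Let $\varrho$ be the median assignment distance of a heavy leader. Its cost is at least $\varrho^p/4$. A hub lies within $2\varrho$ of it, either by (H3) or because added supply lies within $\varrho$. We can therefore move every heavy leader to its nearest hub at a constant-factor loss.

Let $t$ count the heavy leaders minus the added units. Let $\tau$ be the unused capacity of the heavy leaders that moved at most $R$. Let $\sigma$ be the supply at near points, original or added, that is assigned to light leaders within distance $R$.

An assignment to a hub has $c\lesssim D^p$. After routing near supply to its heavy leaders, three terms remain:

- near supply assigned to light leaders farther than $R$;
- capacity of heavy leaders used by points that are not near;
- unused capacity of heavy leaders that moved more than $R$.

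Each is associated with cost $\gtrsim\Lambda$ per unit, which pays for bringing it to its hub and dumping it.

Every leader contributing to $\sigma(U)$ or $\tau(U)$ was within $7R$ of $h$. Their unused capacity totals less than one. So at most one of them is light, and if one is, the others have less than $1/2$ unused. This gives (4). ∎

We call the vectors obtained from an optimal solution the *reference* vectors. The algorithm does not know them.

### B. Making the Residual Thin

**Lemma 9:** One can find an integer vector $t_1$ on $H$ and an admissible $b$-thin vector $\mu$ on the near points, with $1\le b\lesssim L$ and $\|y^0-t_1-\mu\|\lesssim B$.

*Proof:* Let a bar denote moving all entries to their hubs. We first work on $H$ alone. By Lemma 8, the current solution gives a pair $(t,e)$ with $e$ 1-thin and cost $\|\bar y^0-t-e\|_\Lambda\lesssim A$. The reference gives a pair $(t^*,e^*)$ of cost $B'\lesssim B$, with $|e^*|(\mathcal N(h,5\Lambda))\le1$ for all $h$.

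Suppose the current pair has cost $a$. Realize this cost by dumps and by arcs of length at most $2\Lambda$. Let $m(h)$ be the cost of the dump at $h$ and of the arcs leaving $h$. Put $\eta=1/(8C_0)$, and join each hub to a new ground vertex by an edge of length
$$q(h)=\min\{\Lambda,\ \eta\,m(\mathcal N(h,5\Lambda))\}.$$

Give the ground load $-\Sigma y^0$ and apply Theorem 2 in the shortest-path metric. Sending $e^*$ to the ground costs at most $\eta a$. So we obtain an integer vector and a flow of cost at most $X=C_0(B'+\eta a)$. Regard ground flow at price $\Lambda$ as dumped, and call the other ground flow $e'$. Then
$$\eta\sum_hm(h)\,|e'|(\mathcal N(h,5\Lambda))\le X.\tag{5}$$

Call $h$ *bad* if $|e'|(\mathcal N(h,\Lambda))>1/\eta$. By (5), the hubs within $4\Lambda$ of a bad hub have total $m$-weight at most $X$.

Choose $\xi$ uniformly in $[\Lambda,2\Lambda]$. Keep the old solution within distance $\xi$ of the bad hubs, and use the new one elsewhere. Replace each arc crossing this boundary by a dump on the side where its solution is kept. An arc crosses with probability at most its length divided by $\Lambda$. So the new solution contributes at most $2X$ in expectation. The old one also contributes at most $2X$, since its relevant arcs start within $4\Lambda$ of a bad hub.

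The best $\xi$ thus gives cost at most $4X=a/2+4C_0B'$. The thinness bound rises by at most $1/\eta$, because the $\Lambda$-ball about a bad hub uses only the old solution. After $L$ repetitions the cost is $O(B)$ and the bound is $O(L)$.

Next we absorb the dumps. While a $\Lambda$-ball contains dumps of total absolute mass above one, gather them at its center and transfer the nearest integer to $t$. Each step costs at most $2\Lambda$ times the decrease in dumped mass. The remaining dumps are 1-thin, and we add them to $e$.

Finally, choose a 1-thin vector $0\le x\le y^0$ on the leaves to minimize $\sum_{v\notin H}(y^0_v-x_v)\,d(v,H)^p$. This is a linear program, and the reference $\sigma$ shows that its value is $O(B)$. Put $t_1=t$ and $\mu=e+x-\bar x$. ∎

### C. Making the Residual Sparse

Call $\mu^+$ the *supply* of $\mu$ and $\mu^-$ its *room*. An admissible vector is *$(r,\delta)$-sparse* if two conditions hold:

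- Every $D$-ball of radius $6r$ has supply at most $0.7$ and room at most $1.2$.
- The union of those balls whose room exceeds $0.7$ has supply at most $\delta$.

**Lemma 10:** Put $\ell=(60r)^p=\Lambda/(1000b)$. One can find an integer vector $t_2$ on $H$ and an $(r,\delta)$-sparse vector $\mu'$ with
$$\|y-t_2-\mu'\|+\ell\delta\lesssim b^2B.$$

*Proof:* Take $\mu$ from Lemma 9. Call a hub *dense* if $|\mu|(\mathcal N(h,2\ell))\ge0.1$. Link dense hubs at $c$-distance at most $10\ell$, and call the components *regions*.

A region lies within $\Lambda/2$ of each of its hubs $q$. Otherwise it has a hub whose distance from $q$ lies in $[15i\ell,(15i+10)\ell]$, for each integer $0\le i\le30b$. The $2\ell$-balls of these hubs are disjoint, contradicting $b$-thinness. In particular, (4) applies to $\mathcal N(Q,4\ell)$ for each region $Q$.

*Local problem.* For each $Q$, choose $U=\mathcal N(Q,\xi)$ with $0\le\xi\le4\ell$, and vectors supported on $U$, to minimize
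$$\big\|\mu|_U-t-\sigma'+\tau'-\nu\big\|+\ell|\nu|.\tag{6}$$
The vector inside the norm must have sum zero. The vectors $t,\tau',\nu$ live on hubs, $t$ is integer with $|t|\le b+4$, and $|\nu|\le0.1$. Both $\sigma'$ and $\tau'$ are nonnegative, and $\sigma'$ is admissible. One of two alternatives must hold:

- (I) $\sigma'(U)\le1/2$ and $\tau'(U)\le1/2$.
- (II) $\xi\ge3\ell$, $\sigma'=0$, $\tau'(U)\le1$, and $\tau'$ has at most $1/2$ outside $\mathcal N(Q,\ell)$.

Since $b$ is constant, we can enumerate $U$, $t$ and the alternative, and solve a linear program for each choice.

*Cost.* Lemmas 8 and 9 give an integer vector $t^\circ$ on $H$ with $\|\mu-t^\circ-\sigma+\tau\|_\Lambda\lesssim B$, where $\sigma,\tau$ are the reference vectors.

If $\tau(\mathcal N(Q,\ell))\le1/2$, draw $\xi$ uniformly from $[0,\ell]$. Otherwise draw it from $[3\ell,4\ell]$. By (4), the restrictions of $\sigma,\tau$ to $U$ satisfy (I) or (II), respectively.

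Restrict the flow to $U$, and put its dumps and its boundary flow into $\nu$. An arc between hubs crosses the boundary with probability at most its length divided by $\ell$, and leaf edges never cross. The sets $\mathcal N(Q,4\ell)$ are disjoint. So for suitable choices of $\xi$, the values of (6) sum to $O(B)$.

Two constraints remain to be enforced. If $|\nu|>0.1$, instead gather all of $\mu|_U$ at one hub and subtract the nearest integer. This satisfies (I) and costs $O(b\Lambda)\lesssim b^2\ell|\nu|$. Otherwise, apply flow rounding to the flow between hubs. This gives $|t|\le b+4$ and at most doubles the cost. The local optima therefore sum to $O(b^2B)$.

*Sparsity.* Replace each $\mu|_U$ by $\sigma'-\tau'+\nu$, and add back $y-y^0$. This defines $\mu'$. Let $t_2$ be $t_1$ plus the local integer vectors, and let $\delta=\sum_Q|\nu|$.

A set $\mathcal N(h,\ell)$ meets at most one chosen $U$. Its unchanged mass is below $0.1$, because any unchanged hub in it is not dense. So its supply is at most $0.7$ and its room is at most $1.2$.

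If its room exceeds $0.7$, it contains more than $1/2$ of $\tau'$. Then (II) holds and it meets $\mathcal N(Q,\ell)$. It therefore lies inside $U$, where all supply comes from $\nu$.

Now take a $D$-ball of radius $6r$. If one of its points is farther than $24r$ from $H$, it contains no hub and, by (H3), has mass below $1/4$. Otherwise all its points are near, and their hubs are pairwise within $D$-distance $60r$. It then lies in some $\mathcal N(h,\ell)$. ∎

### D. Solving a Sparse Instance

Fix a supply, and fix capacities located at hubs. For a list $S$ of additional leaders of unlimited capacity, let $\Gamma(S)$ be the least cost of a plan under $D^p$.

**Lemma 11:** For each $k$, one can find in polynomial time a list of $k$ leaders whose cost is within a constant factor of the least $\Gamma$ over such lists.

*Proof:* The case $k=0$ is trivial. Otherwise, repeatedly make the best single swap. Let $S$ be the current list and $O$ an optimal one, regarded as disjoint.

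Consider the exchange from the plan of $S$ to that of $O$. For a path or cycle $P$, let $s_P^p$ and $o_P^p$ be its old and new costs per unit of flow. If $P$ does not end in $O$, it can be performed without changing $S$, so $o_P\ge s_P$.

Let $n(o)$ be the leader of $S$ nearest to $o\in O$. The interior destinations of a path from $j\in S$ to $o$ are hubs. By (H2) and Minkowski's inequality,
$$D(o,n(o))\le D(o,j)\le s_P+o_P.$$
Redirecting the last move of this path to $n(o)$ therefore gives new cost at most $(s_P+2o_P)^p$.

Use the test swaps of [13], [14]. A leader with exactly one preimage under $n$ is paired with that preimage. The other members of $O$ are paired, at most two each, with leaders having no preimage.

For a pair $(j,o)$, perform all paths ending at $o$ and all other paths starting at $j$, redirecting those that end elsewhere in $O$. Summed over the $k$ swaps, the cost changes are at most
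$$\Gamma(O)-\Gamma(S)+2\Big[\big(\Gamma(S)^{1/p}+2\Gamma(O)^{1/p}\big)^p-\Gamma(S)\Big].$$
When $\Gamma(S)$ exceeds a sufficiently large constant times $\Gamma(O)$, this is at most $-\Gamma(S)/2$. The best swap then multiplies the cost by at most $1-1/(2k)$. Polynomially many swaps suffice. ∎

**Lemma 12:** Let $\mu$ be $(r,\delta)$-sparse with $\delta r^p\le X$. Suppose a signed solution $z$ has $\Phi(\mu,z)\le X$. Without knowing $z$, one can compute polynomially many signed solutions, one of which satisfies
$$\Phi(\mu,z')\lesssim X,\qquad\Sigma z'\le\Sigma z+O(X/r^p).$$

*Proof:* All distances here are in $D$. For a hub $h$, let $g(h)$ be the least cost of sending mass $0.9$ from $h$ to room within distance $r$. Scan the hubs with finite $g$ in increasing order of $g$. Make a hub an *anchor* if it is farther than $2r$ from all earlier anchors. Let $\mathcal A$ be the set of anchors.

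Run Lemma 11 for every $0\le k\le|V|$, with fixed capacities $\mu^-$ and supply $\mu^++\mathbf 1_{\mathcal A}$. Steps 1 and 2 show that one of these problems has a good solution. Step 3 restores the capacities.

*Step 1: Separate the negative units of $z$.* Take a plan from $\mu^++z^-$ into $\mu^-+z^+$. Give each negative unit $i$ a private discard partner at cost $\omega=r^p/2^{p-1}$. Define a fractional matching from its assignments:

- Mass sent farther than $r$ goes to the discard partner.
- Other mass sent to positive units goes to those units, at cost $D^p$.
- The rest, which uses room within distance $r$, is left uncovered.

Let $m(i)$ be the cost at $i$, so that $\sum m(i)\le X$. Every ball of radius $5r$ has uncovered mass at most $1.2$.

Charge an uncovered unit five times the total $m$-weight within distance $5r$ of it. The fractional matching then has cost plus charges at most $7X$. Choose an integer matching $\mathcal M$ minimizing cost plus charges, with as few uncovered negative units as possible. Its value is at most $7X$.

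Suppose two uncovered negative units $i,i'$ lie within $2r$. Let $I$ be the set of negative units within $3r$ of $i$. Express the fractional matching as a random integer matching. With probability at least $0.4$ it leaves at most one unit of $I$ uncovered. So some such matching $\mathcal M'$, restricted to $I$, costs at most $2.5\,m(I)$.

The alternating paths from $i$ and $i'$ in $\mathcal M\triangle\mathcal M'$ are disjoint. At most one ends at the unit of $I$ that $\mathcal M'$ leaves uncovered. The other either augments $\mathcal M$ or ends at a negative unit outside $I$. In the latter case its ends are more than $r$ apart. Negative units sit at hubs, so by (H2) its old and new edges together cost at least $\omega$.

Switch along this path, discarding its last unit if necessary. The matching cost rises by at most twice the cost of the new edges, hence by at most $5m(I)$. The charge saved is at least $5m(I)$, and one fewer unit is uncovered. This contradicts the choice of $\mathcal M$.

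Delete the discarded negative units. Move matched positive units onto their partners and cancel them. The resulting signed solution costs $O(X)$, its sum has risen by $O(X/r^p)$, and its negative units are pairwise more than $2r$ apart.

*Step 2: Move the negative units to anchors.* In a plan for this solution, treat each negative unit $a$ by the first rule that applies.

- If it sends at least $0.05$ farther than $r$, delete it. There are $O(X/r^p)$ such units.
- If it sends at least $0.05$ to positive units within $r$, move the nearest of them onto $a$ and cancel. Separation makes these positive units distinct. Each move costs at most 20 times the cost of $a$.
- Otherwise it sends at least $0.9$ to room within $r$. Move it to an anchor $h$ within $2r$ with $g(h)\le g(a)$.

In the last case, the plans defining $g(a)$ and $g(h)$ each use $0.9$ out of room totaling at most $1.2$. They share at least $0.6$, so $D(a,h)^p\lesssim g(a)$, which is at most the cost of $a$. Two units cannot choose the same anchor, since they would use room $1.8$ within distance $3r$ of it.

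Keep the remaining positive units, and open a leader at each unused anchor. This is a solution for Lemma 11 of cost $O(X)$, with at most $\Sigma z+|\mathcal A|+O(X/r^p)$ leaders. Hence one of the computed lists $S$ obeys the same bounds.

*Step 3: Restore unit capacities.* In the plan for $S$, call mass *stray* if it travels farther than $r$, or if it belongs to $\mu^+$ and starts within $2r$ of an anchor. By sparsity, the total stray mass is $O(X/r^p)$.

At most one anchor lies within $r$ of a leader. If there is none, the leader's non-stray load is at most $0.7$. If there is one, all its non-stray load comes from that anchor's unit.

If a leader has stray load $s\ge0.1$, add $\lceil s\rceil\le10s$ copies of it. Any other overloaded leader takes more than $0.9$ from an anchor $h$, and its overload is at most its stray load. Each anchor has at most one such leader.

The ball of radius $r$ about $h$ has room at least $0.9$, of which non-stray mass uses less than $0.1$. If stray mass uses at least $0.1$ of it, add one copy of the leader. These balls are disjoint, so this copy can be charged to that stray mass. Otherwise, send the overload from $h$ to the unused room, at cost at most $r^p$ per unit.

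We have added $O(X/r^p)$ leaders and $O(X)$ cost. Subtracting $\mathbf 1_{\mathcal A}$ gives $z'$. ∎

### E. The Algorithm and Proof of Theorem 1

**Algorithm 1** Cluster Formation under a Hard Cap

1. Compute the hubs and the relay metric. Place $K$ leaders arbitrarily.
2. Repeat polynomially many times, stopping if the cost reaches zero:
   1. Let $A$ be the current cost under $D$, and put $B=2^{-L}A$.
   2. For each power of two $\lambda\in[B/(2K),2A]$, compute $t_2$ and $\mu'$ by Lemmas 8–10.
   3. Apply Lemma 12 to $\mu'$. Add $t_2$ to each output and apply Lemma 5(a).
   4. In each result, close the cheapest leader until at most $K$ remain.
   5. Keep the cheapest feasible solution seen.
3. Return to the metric $d$ by Lemma 4.
4. Select distinct candidates by Lemma 2, and compute an optimal assignment.

Suppose $\Psi_K\le B$. Take the largest power of two $\lambda\le\min\{\lambda^*,2A\}$. By (3), it lies in the range tried.

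Let $z^*$ attain $\Psi_K$. Lemmas 5(b) and 10 give $\Phi(\mu',z^*-t_2)\lesssim L^2B$. Also $r^p\gtrsim\lambda/L$. By Lemmas 12 and 5, one of the results is a nonnegative solution of cost $O(L^2B)$ whose number of leaders exceeds $K$ by
$$j\lesssim L^3B/\lambda.$$

If $\lambda^*\ge2A$, then $\lambda>A$. For large $L$ this gives $j<1$, so no leader needs closing.

Otherwise $\lambda>\lambda^*/2$. Let $\Delta$ attain (3). Then $\Psi_{K-\Delta}/\Delta\le2\lambda$ and $\Delta\ge B/(2\lambda)$, so
$$j/\Delta\lesssim L^3,\qquad j\,\Psi_{K-\Delta}/\Delta\lesssim L^3B.$$
Lemma 3 then gives a solution with at most $K$ leaders and cost at most $C'L^{C'}2^{-L}A$, where $C'$ depends only on $p$.

Fix $L$ large enough that the cost in both cases is at most $A/2$. Each round then halves the cost until it is at most $2^L\Psi_K$. Positive costs lie in an exponentially bounded range, so polynomially many rounds suffice.

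For the chosen $\lambda$, every step takes polynomial time. In particular, the loop in Lemma 8 has at most $K$ steps, and the dumped mass in Lemma 9 is $O(B/\lambda)=O(K)$. Any trial exceeding the polynomial time bound is abandoned. Repetition makes all calls to Theorem 2 succeed together with probability at least $1-2^{-N}$. The retained solution is feasible in any case.

Let $\mathrm{OPT}$ be the optimum with node masses $1/u$. Since $D\le d$, we have $\Psi_K\le\mathrm{OPT}$. Lemma 4 therefore gives cost $O(2^L\,\mathrm{OPT})$ in the original metric.

Opening every candidate once costs at most $\mathrm{OPT}$. Apply Lemma 2 with that solution as $z$ and ours as $z'$. It returns at most $K$ distinct candidates at cost $O(2^L\,\mathrm{OPT})$. Since $u$ is an integer, an optimal assignment to them splits no node. As $L$ depends only on $p$, the theorem follows. ∎

## V. CONCLUSION

For any fixed integer distance exponent, the clusters of a hierarchical FL system can be formed in randomized polynomial time at a cost within a constant factor of the optimum. Neither the number of leaders nor the common size cap has to be relaxed. In particular, uniform capacitated $K$-means has a constant-factor approximation in general metrics and in Euclidean space of any dimension.

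The proof does not cover different caps for different leaders. Nor does it enforce the lower limit $\lfloor N/K\rfloor$ of [1] when $K$ does not divide $N$. Its constants are astronomically large, and reducing them is the main obstacle to practical use.
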